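# The order of the largest long-run step of Taylor predictors for symmetric optimization based on Darvay's technique

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam's predictor-corrector algorithm for a symmetric cone of rank $r$ alternates Darvay's corrector with a tangent step of fixed length, of order $r^{-1/2}$. We ask how long a fixed step can be if the tangent is replaced by a Taylor polynomial of degree $p$ in $\sqrt\mu$ and a bounded number of steps may be rejected. For every fixed $p$ the answer is $(r\log^{p-1}r)^{-1/(p+1)}$, up to a factor depending on $p$. Below this order, with $O(\log\log r)$ corrector steps per iteration, at most $N_0$ steps are rejected on any primal-dual strictly feasible problem. The number $N_0$ depends only on the cone and the parameters of the algorithm, but we give no explicit bound for it. Above this order, for all large $r$, there is a semidefinite problem on which every predictor step leaves the cone. Degree of order $\log r$ is necessary and sufficient for the step $1/4$. Neither strict complementarity nor nondegeneracy is assumed.

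**Keywords:** Symmetric cone optimization, predictor-corrector method, Darvay's technique, central path, exponential sums.

**MSC:** 90C51, 90C22.

## 1. INTRODUCTION

Primal-dual interior-point methods for symmetric cone optimization (SCO) originate with Nesterov and Todd [14], and were developed in Euclidean Jordan algebras by Faybusovich [6] and by Schmieta and Alizadeh [17]. They cover linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO). Darvay [3] obtained a new direction for LO by taking square roots in the centering equation, and Wang and Bai [20] carried it over to SCO. Following the pattern of Mizuno et al. [11], Kheirfam [9] combined this direction with a predictor step of fixed length $\theta$, of order $r^{-1/2}$. His algorithm has the standard bound of $O(\sqrt r\log(r\mu^0/\varepsilon))$ iterations.

Predictors of higher degree go back to Monteiro et al. [13] and Mehrotra [10]. Their known worst-case bounds do not lower the factor $\sqrt r$. For linear complementarity problems without strict complementarity, Stoer et al. [18] and Sturm [19] obtained superlinear convergence, using the fact that the path is smooth in $\sqrt\mu$. This smoothness fails in SDO. Basu and Mohammad-Nezhad [1] showed that the path is analytic in $\mu^{1/\varrho}$ for a problem-dependent integer $\varrho$, for which they gave an exponential bound. Recently, Mohammad-Nezhad et al. [12] proved superlinear convergence in SDO for predictors of degree at least $\varrho$, given an admissible $\varrho$ and a uniform regularity condition. For the tangent predictor, Kakihara et al. [8] expressed the iteration count asymptotically as a curvature integral.

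The predictor in [9] approximates the first term of the expansion of the central path in $\sqrt\mu$, and its length is chosen from the rank alone. This suggests a question which, as far as we know, has not been studied. *If $p$ terms are kept, what is the largest step, chosen from the rank alone, that works on every problem in all but a bounded number of iterations?* We show that, for fixed $p$, its order is

$$\theta_p(r)=\left(r\log^{p-1}r\right)^{-1/(p+1)}.$$

The reason is that the $j$th scaled derivative of the central path, for which the general bound is $O(r^{j/2})$, is eventually $O(r\log^{j-2}r)$ for every $j\ge2$. This order is attained, including the logarithms.

Consequently, a quadratic predictor needs $N_0+O((r\log r)^{1/3}\log(r\mu^0/\varepsilon))$ iterations, and a predictor of degree $O(\log r)$ needs $N_0+O(\log(r\mu^0/\varepsilon))$. Each iteration uses $O(\log\log r)$ factorizations. Our rate is linear, whereas that of [12] is superlinear. However, our degree, our rate and $N_0$ are all independent of the data, and only strict feasibility is required. The constant $N_0$ comes from compactness, so we claim an improvement of the standard bound only for high accuracy. The standard bound on the number of iterations remains valid for every accuracy.

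Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves the derivative estimates and the complexity bound. Section 5 constructs the problems that show sharpness, and Section 6 contains closing remarks.

## 2. PRELIMINARIES

Throughout, $r\ge3$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$.

### 2.1 Euclidean Jordan algebra

We refer to [5] for the following facts. Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and quadratic representation $P$. We use $\langle u,h\rangle=\operatorname{tr}(u\circ h)$ and the associated norm $\|\cdot\|_F$, which satisfies $\|u\circ h\|_F\le\|u\|_F\|h\|_F$.

A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. The map $P(\sum\lambda_ic_i)$ acts on $\mathcal J_{ij}$ as multiplication by $\lambda_i\lambda_j$.

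For $x\in\operatorname{int}\mathcal K$, the local norm is $\|h\|_x=\|P(x^{-1/2})h\|_F$. It is at most $\|h\|_F/\lambda_{\min}(x)$. If $u\in\operatorname{int}\mathcal K$, then $P(u)$ is an automorphism of $\mathcal K$, and

$$(P(u)x)^{-1}=P(u^{-1})x^{-1},\qquad \|P(u)h\|_{P(u)x}=\|h\|_x .$$

For $x,s\in\operatorname{int}\mathcal K$, the eigenvalues of $P(x^{1/2})s$ do not change when $(x,s)$ is replaced by $(P(u)x,P(u^{-1})s)$ (Proposition 21 in [17]).

**Lemma 1** *For $u,h\in\mathcal K$ and any Jordan frame $c_1,\dots,c_r$,*

$$\langle u,h\rangle^{1/2}\le\sum_i\langle u,c_i\rangle^{1/2}\langle c_i,h\rangle^{1/2}.$$

**Proof** Write $u=\sum u_ic_i+\sum_{i<j}u_{ij}$, and likewise for $h$. The element $P(c_i+c_j)u$ lies in $\mathcal K$, so its norm is at most its trace. This gives $\|u_{ij}\|_F^2\le2u_iu_j$. Hence $\langle u,h\rangle\le\sum u_ih_i+2\sum_{i<j}\sqrt{u_iu_jh_ih_j}$. ∎

**Lemma 2** *Let $u\in\operatorname{int}\mathcal K$ and $\Delta=\operatorname{tr}(u+u^{-1}-2e)$. Then*

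$$\lambda_{\max}(u^{\pm1})\le2+\Delta,\qquad \|u-e\|_F^2\le\lambda_{\max}(u)\Delta\le(1+\Delta)^2 .$$

**Proof** The numbers $\lambda+\lambda^{-1}-2=(\lambda-1)^2/\lambda$, taken over the eigenvalues of $u$, are nonnegative and sum to $\Delta$. ∎

### 2.2 The problem background

Consider the pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$

We always assume that $A$ has full row rank and that both problems are strictly feasible, which is the interior-point condition (IPC). For each $\mu>0$ there is then a unique strictly feasible pair with $s(\mu)=\mu x(\mu)^{-1}$ [6]. These pairs form the central path.

Primal and dual feasible directions are orthogonal, so

$$\langle x(\mu'),s(\mu)\rangle+\langle x(\mu),s(\mu')\rangle=r(\mu+\mu').$$

In particular, the path is bounded as $\mu\to0$. With $\mu'=\exp(2t)\mu$, this identity takes the form used by Permenter [16]:

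$$\exp(-t)\langle x(\mu'),x(\mu)^{-1}\rangle+\exp(t)\langle x(\mu),x(\mu')^{-1}\rangle=2r\cosh t. \tag{1}$$

The same identity holds with $s$ in place of $x$.

For a strictly feasible pair $(x,s)$, let $w\in\operatorname{int}\mathcal K$ be its Nesterov-Todd scaling point, so that $x=P(w)s$. Put

$$v=\frac{P(w^{-1/2})x}{\sqrt\mu}=\frac{P(w^{1/2})s}{\sqrt\mu},\qquad \sigma(x,s;\mu)=\|e-v\|_F,\qquad \bar A=\sqrt\mu\,AP(w^{1/2}).$$

For $q\in\mathcal J$, the system

$$\bar Ad_x=0,\qquad \bar A^Td_y+d_s=0,\qquad d_x+d_s=q \tag{2}$$

splits $q$ into its components in $\ker\bar A$ and $(\ker\bar A)^\perp$. The corresponding direction is

$$\Delta x=\sqrt\mu\,P(w^{1/2})d_x,\qquad \Delta y=\mu d_y,\qquad \Delta s=\sqrt\mu\,P(w^{-1/2})d_s. \tag{3}$$

Darvay's corrector is the full step with $q=2(e-v)$.

**Lemma 3** (Lemmas 4.2 and 4.4 in [20]) *If $\sigma=\sigma(x,s;\mu)<1$, then Darvay's corrector gives a strictly feasible pair whose proximity is at most $\sigma^2$.*

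### 2.3 Semialgebraic functions and exponential sums

We use the following standard facts [2, 4].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Derivatives of semialgebraic functions are semialgebraic.
- For small $\mu>0$, a semialgebraic function of $\mu$ is a convergent series in integer powers of $\mu^{1/N}$, for some $N$, with finitely many negative powers.
- In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is bounded.

The next lemma is the source of our logarithms. It is an analogue of the Markov inequality for polynomials with weight $\exp(-|t|)$, where the factor is $\log n$ (Nevai and Totik [15]).

**Lemma 4** *Let $n\ge2$, $0\le\lambda\le n$ and $f(z)=\sum_{l=1}^n\gamma_l\exp(\beta_lz)$, where $\gamma_l\in\mathbb R$ and the $\beta_l\in[-1,1]$ are distinct. If $|f(t)|\le(1+\lambda^2t^2)\exp|t|$ for all real $t$, then*

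$$|f(z)|\le C(1+\lambda|z|)^2(3n)^{4|z|}\qquad(z\in\mathbb C,\ |z|\le1).$$

**Proof** Assume $f\ne0$. Put $M=\max_{|z|\le1}|f(z)|$ and $R=\max\{4n^2,2\log M\}$. Let $E_j(z)$ be the divided difference of $\beta\mapsto\exp(\beta z)$ at $\beta_1,\dots,\beta_{j+1}$. Newton's interpolation formula gives

$$f(z)=\sum_{j=0}^{n-1}E_j(z)\Big[\prod_{i=1}^j\Big(\frac d{dz}-\beta_i\Big)f\Big](0).$$

The Hermite-Genocchi formula gives $|E_j(z)|\le|z|^j\exp|z|/j!$. By Cauchy's estimates, the bracket has modulus at most $\sum_i\binom ji i!\,M\le3\,j!\,M$. Since $n\log R\le n\sqrt R\le R/2$, we obtain

$$|f(z)|\le MR^n\exp R\le\exp(2R)\qquad(|z|=R).$$

Write $z=\xi+i\tau$. On the upper half of the disc $|z|\le R$, consider

$$V(z)=2\operatorname{Re}\Big(-iz\log\frac R{-iz}\Big)+4\tau=2\tau\log\frac R{|z|}+2|\xi|\arctan\frac{|\xi|}\tau+4\tau .$$

This function is harmonic inside and continuous up to the boundary. On the diameter it equals $\pi|\xi|$. On the arc it is at least $\pi|\xi|+2\tau\ge2R$. Moreover, $|1-i\lambda z|\ge1$ on the half-disc, and $|1-i\lambda t|^2=1+\lambda^2t^2$ for real $t$. The maximum principle therefore gives

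$$\log\big|f(z)(1-i\lambda z)^{-2}\big|\le V(z).$$

For $|z|\le1$ we have $V(z)\le2|z|\log R+6$. Using conjugation for the lower half, we get

$$|f(z)|\le\exp(6)(1+\lambda|z|)^2R^{2|z|}\qquad(|z|\le1).$$

In particular, $\log M\le6+3\log R$. If $R=2\log M$, this forces $R\le36$. Thus $R\le9n^2$ in both cases, and the lemma follows. ∎

## 3. THE PREDICTOR-CORRECTOR ALGORITHM

Fix a degree $p\ge1$. For $j=1,\dots,p$, let $(d_x^j,d_y^j,d_s^j)$ solve (2) with the right-hand sides

$$q_1=-2v,\qquad q_2=e-d_x^1\circ d_s^1,\qquad q_j=-\sum_{i=1}^{j-1}d_x^i\circ d_s^{j-i}\quad(j\ge3). \tag{4}$$

One factorization serves all these systems. The direction for $j=1$ is the predictor of [9]. With the directions given by (3), the trial point is

$$(x^+,y^+,s^+)=(x,y,s)+\sum_{j=1}^p\theta^j(\Delta x^j,\Delta y^j,\Delta s^j),\qquad \mu^+=(1-\theta)^2\mu. \tag{5}$$

We use the factor $(1-\theta)^2$ in place of the factor $1-2\theta$ of [9], so that $\theta$ is exactly the relative decrease of $\sqrt\mu$. For a tolerance $\delta$, set

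$$\Gamma=224\sqrt r,\qquad \eta=\frac{\delta}{12(1+\Gamma\theta)^{p+2}} .$$

---

**Algorithm: A predictor-corrector algorithm of degree $p$ for SCO**

**Input:** parameters $p\ge1$, $0<\theta\le\frac14$ and $0<\delta\le\frac1{12}$; a strictly feasible point and $\mu=\mu^0$ with $\sigma(x,s;\mu)\le\frac12$; an accuracy $0<\varepsilon<r\mu^0$.

**While** $\langle x,s\rangle>\varepsilon$ **do**

1. Apply Darvay's corrector until $\sigma(x,s;\mu)\le\eta$.
2. Compute the trial point (5).
3. If $x^+,s^+\in\operatorname{int}\mathcal K$ and $\sigma(x^+,s^+;\mu^+)\le\frac12$, *accept*: set $(x,y,s,\mu):=(x^+,y^+,s^+,\mu^+)$.
4. Otherwise *reject*: keep $(x,y,s)$ and set $\mu:=\big(1-\frac1{4\sqrt r}\big)^2\mu$.

**end**

---

## 4. ANALYSIS

Expand the central path at $\zeta=0$:

$$x((1-\zeta)^2\mu)=\sum_{j\ge0}x_j(\mu)\zeta^j,\qquad s((1-\zeta)^2\mu)=\sum_{j\ge0}s_j(\mu)\zeta^j .$$

Let $\bar x$ and $\bar s$ be the values at $\zeta=\theta$ of the partial sums of degree $p$. Their error, measured at the target, is

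$$E(\mu)=\max\big\{\|\bar x-x(\mu^+)\|_{x(\mu^+)},\ \|\bar s-s(\mu^+)\|_{s(\mu^+)}\big\}.$$

We first bound $E(\mu)$ as $\mu\to0$. We then control the set where it is large, and compare the trial point with $(\bar x,\bar s)$.

### 4.1 The end of the central path

For $a=\sum\alpha_ic_i$, write $\mu^a=\sum\mu^{\alpha_i}c_i$.

**Lemma 5** *There are a Jordan frame $c_1,\dots,c_r$ and rational numbers $\alpha_i\in[0,1]$ such that, for small $\mu$,*

$$x(\mu)=P(\mu^{a/2})m(\mu),\qquad a=\sum\alpha_ic_i .$$

*Here $m(\mu)$ is a convergent power series in some $\mu^{1/N}$, and $m(0)\in\operatorname{int}\mathcal K$.*

**Proof** The central path is semialgebraic. Choose a semialgebraic spectral decomposition $x(\mu)=\sum\lambda_i(\mu)c_i(\mu)$. Then $\lambda_i(\mu)$ has exact order $\mu^{\alpha_i}$ for a rational $\alpha_i$. Since $x(\mu)$ and $s(\mu)$ are bounded, $0\le\alpha_i\le1$.

The frames are bounded, so $c_i(\mu)=c_i+O(\mu^{2\gamma})$ for a Jordan frame $(c_i)$ and some $\gamma>0$. Decrease $\gamma$ so that $2\gamma\le|\alpha_i-\alpha_j|$ whenever $\alpha_i\ne\alpha_j$. In this proof, implied constants may depend on the problem.

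Define the matrices $N(\mu',\mu)$ by $N_{ij}=\langle c_i(\mu'),c_j(\mu)\rangle^{1/2}$. Expand (1) with $\mu'=\mu/2$ in the two frames. All terms are nonnegative, so

$$N_{ij}(\mu/2,\mu)=O(\mu^{|\alpha_i-\alpha_j|/2}).$$

We also have $N_{ii}\le1$, and $N_{ij}(\mu/2,\mu)=O(\mu^\gamma)$ for $i\ne j$.

For $\mu<1$, the norm $\|N\|_{(\mu)}=\max_i\sum_j|N_{ij}|\mu^{-|\alpha_i-\alpha_j|/2}$ is submultiplicative. With $\mu_l=2^{-l}\mu$, the above estimates give

$$\|N(\mu_{l+1},\mu_l)\|_{(\mu)}\le1+O(2^{-l\gamma}),$$

uniformly for small $\mu$. By Lemma 1, $N(\mu_l,\mu)$ is bounded entrywise by $N(\mu_l,\mu_{l-1})\cdots N(\mu_1,\mu_0)$. The norms of these products are bounded. Letting $l\to\infty$, we find

$$\langle c_i,c_j(\mu)\rangle=O(\mu^{|\alpha_i-\alpha_j|}).$$

For $m(\mu)=P(\mu^{-a/2})x(\mu)$, it follows that

$$\operatorname{tr}m(\mu)^{\pm1}=\sum_{i,j}\big(\mu^{-\alpha_i}\lambda_j(\mu)\big)^{\pm1}\langle c_i,c_j(\mu)\rangle=O(1).$$

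Thus the semialgebraic function $m(\mu)$ stays in a compact subset of $\operatorname{int}\mathcal K$, which proves the claim. ∎

**Theorem 6** *For every problem satisfying the IPC, every $p\ge1$ and $0<2\theta\le\rho\le\frac12$,*

$$\limsup_{\mu\to0}E(\mu)\le C(1+r\rho^2)\,r^{16\rho}\,(\theta/\rho)^{p+1}. \tag{6}$$

*In particular, for $\theta\le1/(4\log r)$,*

$$\limsup_{\mu\to0}E(\mu)\le C_p\,r(\log r)^{p-1}\theta^{p+1}. \tag{7}$$

*Moreover, for $j\ge2$,*

$$\limsup_{\mu\to0}\|x_j(\mu)\|_{x(\mu)}\le C_j\,r\log^{j-2}r, \tag{8}$$

*and the same bound holds for $s$.*

**Proof** We treat $x$. The proof for $s$ is identical, because $s(\mu)=P(\mu^{(e-a)/2})m(\mu)^{-1}$. Put $m=m(0)$ and

$$Y(t)=\exp(-t)\,P(m^{-1/2})P(\exp(ta))\,m .$$

Passing to the limit in (1) gives $\operatorname{tr}(Y+Y^{-1}-2e)=2r(\cosh t-1)$. By Lemma 2,

$$\|Y(t)-e\|_F\le(1+rt^2)\exp|t|\qquad(t\in\mathbb R).$$

Fix $h$ with $\|h\|_F=1$, and let $f(t)=\langle h,Y(t)-e\rangle$. By the Peirce decomposition, $f$ is an exponential sum whose exponents are among $0$ and the numbers $\alpha_i+\alpha_j-1$. There are at most $r^2$ of them, and all lie in $[-1,1]$. Lemma 4, with $n=r^2$ and $\lambda=\sqrt r$, gives

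$$|f(z)|\le C(1+r|z|^2)\,r^{8|z|}\qquad(|z|\le1). \tag{9}$$

Let $\nu=(1-\zeta)/(1-\theta)$, so that $(1-\zeta)^2\mu=\nu^2\mu^+$. The map

$$T=P(m(\mu^+)^{-1/2})P((\mu^+)^{-a/2})$$

carries the local norm at $x(\mu^+)$ to the Frobenius norm. By Lemma 5, as $\mu\to0$,

$$Tx(\nu^2\mu^+)=P(m(\mu^+)^{-1/2})P(\nu^a)m(\nu^2\mu^+)\longrightarrow\nu Y(\log\nu)$$

for every $\nu>0$, together with all derivatives in $\nu$.

The function $\nu e$ is affine in $\zeta$ and has no Taylor remainder. Hence the component along $h$ of the limiting remainder is the remainder, at $\zeta=\theta$, of $g(\zeta)=\nu f(\log\nu)$. For complex $|\zeta|\le\rho$ we have $|\nu|\le2$ and

$$|\log\nu|\le-\log(1-\rho)-\log(1-\rho/2)\le2\rho .$$

By (9) and Cauchy's estimates, the $j$th coefficient of $g$ has modulus at most $C(1+r\rho^2)r^{16\rho}\rho^{-j}$. Multiplying by $\theta^j$, summing over $j>p$ and maximizing over $h$ proves (6).

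The choice $\rho=1/(2\log r)$ gives (7). The coefficient bound with this $\rho$ and $\theta=0$ gives (8). ∎

### 4.2 The exceptional values of the barrier parameter

Estimate (6) cannot hold for all $\mu$, even in LO. Consider minimizing $\xi$ subject to $\xi\ge0$ and $r-1$ copies of $1+\xi\ge0$. The central path satisfies $\xi^2+(1-r\mu)\xi-\mu=0$. Its expansion at $\mu=1/r$ has branch points at $1-\zeta=\exp(\pm i\arcsin r^{-1/2})$, so its radius of convergence is $O(r^{-1/2})$. The next lemma limits such behavior uniformly in the data.

**Lemma 7** *Fix $\mathcal J,p,\theta,\delta$. Suppose that $\limsup_{\mu\to0}E(\mu)<\delta$ for every problem on $\mathcal J$ satisfying the IPC. Then there are $N_1$ and $K$ such that, for every such problem, the set*

$$B=\{\mu>0:E(\mu)\ge\delta\}$$

*is a union of at most $N_1$ intervals, each having ratio of endpoints at most $K$.*

**Proof** For any $\hat\mu>0$, apply the transformation

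$$(x,s,\mu)\mapsto\big(P(x(\hat\mu)^{-1/2})x,\ \hat\mu^{-1}P(x(\hat\mu)^{1/2})s,\ \mu/\hat\mu\big).$$

It preserves $E$, and turns the affine constraints into $x\in e+\mathcal L$, $s\in e+\mathcal L^\perp$ for a subspace $\mathcal L$. Conversely, every subspace defines in this way a problem satisfying the IPC.

Identify subspaces with their orthogonal projectors, which form a compact semialgebraic set. The center is semialgebraic in $(\mathcal L,\mu)$, and it is smooth by the implicit function theorem. Hence $E(\mathcal L,\mu)$ is continuous and semialgebraic. This gives $N_1$.

Suppose that no $K$ exists. By a suitable choice of $\hat\mu$, we find for every integer $K\ge2$ a subspace $\mathcal L_K$ with $E(\mathcal L_K,\mu)\ge\delta$ on $[1/K,1]$. An accumulation point $\mathcal L$ of these subspaces satisfies $E(\mathcal L,\mu)\ge\delta$ on $(0,1]$. This contradicts the hypothesis. ∎

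### 4.3 The predictor step

**Lemma 8** *If $\sigma=\sigma(x,s;\mu)\le\frac15$ and $\theta\le\frac14$, then*

$$\max\big\{\|x^+-\bar x\|_{x(\mu^+)},\ \|s^+-\bar s\|_{s(\mu^+)}\big\}\le12\sigma(1+\Gamma\theta)^{p+2}.$$

**Proof** Scale the central path by the maps that take $x$ and $s$ to $v$. Denote the resulting series by $\hat x(\zeta)=\sum\hat x_j\zeta^j$ and $\hat s(\zeta)=\sum\hat s_j\zeta^j$. Then $\hat x\circ\hat s=(1-\zeta)^2e$. Put $z=\hat x_0$, so that $\hat s_0=z^{-1}$.

The relation $\langle v-z,v-z^{-1}\rangle=0$ can be written as $\langle v,z+z^{-1}-2e\rangle=\sigma^2$. Hence, as in [16],

$$\operatorname{tr}(z+z^{-1}-2e)\le\frac{\sigma^2}{1-\sigma}.$$

The eigenvalues of $z$ therefore lie in $[1-\sigma,(1-\sigma)^{-1}]$. Lemma 2 gives

$$\|z^{\pm1}-e\|_F\le\tfrac54\sigma,\qquad \|z^{\pm1}-v\|_F\le3\sigma. \tag{10}$$

For $j\ge1$, the elements $\hat x_j$ and $\hat s_j$ are the components of $u_j=\hat x_j+\hat s_j$ in $\ker\bar A$ and $(\ker\bar A)^\perp$. Put $\epsilon_1=-2$, $\epsilon_2=1$ and $\epsilon_j=0$ for $j\ge3$. Comparing coefficients gives

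$$u_j=\epsilon_je-\sum_{i=1}^{j-1}\hat x_i\circ\hat s_{j-i}-\big[(z^{-1}-e)\circ\hat x_j+(z-e)\circ\hat s_j\big]. \tag{11}$$

The bracket has norm at most $\frac52\sigma\|u_j\|_F\le\frac12\|u_j\|_F$.

Let $b_j=\Gamma^j/(28j^2)$. Since $\sum_{i=1}^{j-1}i^{-2}(j-i)^{-2}\le7j^{-2}$, we have $\sum_{i=1}^{j-1}b_ib_{j-i}\le b_j/4$. Also $|\epsilon_j|\sqrt r\le b_j/4$ and $\|q_1\|_F\le b_1$. Induction in (4) and (11) gives $\|q_j\|_F\le b_j$ and $\|u_j\|_F\le b_j$.

Now subtract (4) from (11). For $j=1$ an additional term of norm $2\sigma\le\sigma b_1/4$ appears. Thus

$$\|u_j-q_j\|_F\le3\sigma b_j+2\sum_{i=1}^{j-1}\|u_i-q_i\|_F\,b_{j-i}.$$

A second induction gives $\|u_j-q_j\|_F\le6\sigma b_j\le\sigma\Gamma^j$. Together with (10), this shows that the scaled versions of $x^+-\bar x$ and $s^+-\bar s$ have Frobenius norm at most $3\sigma(1+\Gamma\theta)^p$.

It remains to change the norm. By (1), the element $u=(1-\theta)^{-1}P(z^{-1/2})\hat x(\theta)$ satisfies $\operatorname{tr}(u+u^{-1}-2e)=r\theta^2/(1-\theta)$. Lemma 2 and $\lambda_{\min}(z)\ge\frac45$ give

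$$\lambda_{\min}(\hat x(\theta))^{-1}\le\tfrac53\big(2+\tfrac43r\theta^2\big)\le4(1+\Gamma\theta)^2 .$$

The same bound holds for $\hat s(\theta)$, and the lemma follows. ∎

**Lemma 9** *If $\sigma(x,s;\mu)\le\eta$ and $E(\mu)\le\delta$, then the trial point is accepted and $\sigma(x^+,s^+;\mu^+)\le6\delta$.*

**Proof** Put $\tilde x=P(x(\mu^+)^{-1/2})x^+$ and $\tilde s=P(s(\mu^+)^{-1/2})s^+$. By Lemma 8, both are within $2\delta<1$ of $e$ in the Frobenius norm. Hence $x^+,s^+\in\operatorname{int}\mathcal K$.

The square of the new scaled point has the same eigenvalues as $P(\tilde x^{1/2})\tilde s$. Since $|1-\lambda|\le|1-\lambda^2|$ for $\lambda>0$,

$$\sigma(x^+,s^+;\mu^+)\le\|\tilde x-e\|_F+\|P(\tilde x^{1/2})(\tilde s-e)\|_F\le2\delta+(1+2\delta)2\delta\le6\delta\le\tfrac12 .\qquad∎$$

### 4.4 The corrector step

**Lemma 10** *Every iteration starts at a strictly feasible point with $\sigma\le\frac12$ and $\langle x,s\rangle\le3r\mu$. It uses at most $\lceil\log_2\log_2(1/\eta)\rceil$ corrector steps.*

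**Proof** An accepted point has $\sigma\le\frac12$ by definition. After a rejection, with $t=1/(4\sqrt r)$, the proximity is

$$\Big\|e-\frac v{1-t}\Big\|_F\le\frac{\eta+t\sqrt r}{1-t}<\frac12 .$$

The gap equals $\mu\|v\|_F^2\le\frac94r\mu$. By Lemma 3, $l$ corrector steps keep strict feasibility and give $\sigma\le2^{-2^l}$. ∎

### 4.5 Fixing the parameters

Each of the following choices satisfies the hypothesis of Lemma 7. We use $\log^2r\le r$ repeatedly.

**(a) Fixed degree.** Take $\delta=\frac1{12}$ and $\theta\le\kappa_p\theta_p(r)$, where $0<\kappa_p\le\frac14$. Then $\theta\le1/(4\log r)$, and the right-hand side of (7) is at most $C_p\kappa_p^{p+1}$. Fix $\kappa_p$ so that this is less than $\delta$.

**(b) Constant step.** Take $\delta=\frac1{12}$ and $\theta=\frac14$. With $\rho=\frac12$, the right-hand side of (6) is at most $Cr^92^{-p}$. This is less than $\delta$ for $p=\lceil9\log_2r\rceil+p_0$, where $p_0$ is an absolute constant.

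**(c) A single corrector.** Take $p=2$ and $\theta=\kappa\theta_0$, where $\theta_0=(r^3\log r)^{-1/7}$ and $0<\kappa\le\frac14$. Then $\theta\le1/(4\log r)$. Let $\delta$ be twice the right-hand side of (7). Since $\sqrt r\,\theta_0\ge1$,

$$432\,\delta(1+\Gamma\theta)^4\le C\kappa^3r^3(\log r)\,\theta_0^7=C\kappa^3 .$$

Fix $\kappa$ so that this is at most $1$. Then $\delta\le\frac1{12}$ and $(6\delta)^2\le\eta$.

### 4.6 Complexity bound

**Theorem 11** *For each of the choices (a)–(c), there is a number $N_0$, depending only on $\mathcal J,p,\theta,\delta$, with the following property. On every problem satisfying the IPC, and from every admissible initial point, at most $N_0$ trial points are rejected. With $L=\log(3r\mu^0/\varepsilon)$, the number of iterations is at most*

- *$N_0+O\big((r\log^{p-1}r)^{1/(p+1)}L\big)$ in case (a) with $\theta=\kappa_p\theta_p(r)$;*
- *$N_0+O(L)$ in case (b);*
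- *$N_0+O\big(r^{3/7}(\log r)^{1/7}L\big)$ in case (c).*

*For these three step lengths it is also $O(\sqrt r\,L)$. Every iteration uses $O(\log\log r)$ corrector steps. In case (c), all but $N_0+1$ iterations use at most one. The implied constants depend only on $p$ in case (a), and are absolute otherwise.*

**Proof** By Lemma 9, a rejection can occur only when $\mu\in B$. Every iteration decreases $\log\mu$ by at least $2\theta'$, where $\theta'=\min\{\theta,1/(4\sqrt r)\}$. By Lemma 7, the number of iterations with $\mu\in B$ is therefore at most

$$N_0=N_1\Big(1+\frac{\log K}{2\theta'}\Big).$$

By Lemma 10, the algorithm stops after at most $\lceil L/(2\theta)\rceil$ accepted steps, and also after at most $\lceil L/(2\theta')\rceil$ iterations. Since $\theta_p(r)$ and $\theta_0$ are at least $r^{-1/2}$, all the iteration bounds follow.

In each case $\log(1/\eta)=O(\log^2r)$, so Lemma 10 bounds the number of corrector steps. In case (c), an iteration with $\mu\notin B$ ends with $\sigma\le6\delta$. By Lemma 3, the next iteration needs at most one corrector step. ∎

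## 5. SHARPNESS OF THE STEP LENGTH

We now take $\mathcal J$ to be the algebra of real symmetric matrices. The idea is to place in a central path a polynomial that oscillates as fast as Lemma 4 allows.

### 5.1 Two auxiliary constructions

Let $n\ge3$ be odd. Put $\mathbf z=(1,z,\dots,z^n)^T$, $\mathbf 1=(1,\dots,1)^T$ and $D(z)=\operatorname{diag}(\mathbf z)$. The coefficient vector of a polynomial $f$ of degree at most $n$ is denoted by $\mathbf f$.

We write $\odot$ for the entrywise product. It is monotone in each positive semidefinite factor. For $H\succ0$ we have $(H\odot H^{-1})\mathbf 1=\mathbf 1$, and Fiedler's inequality states that $H\odot H^{-1}\succeq I$ (see Chapter 7 in [7]).

**Lemma 12** *There is an absolute constant $C$ with the following property. Let $k\ge Cn^{10}$, and let $f$ be a real polynomial with $|f(z)|\le|z^n-1|$ on $\mathbb R$. Then there is a matrix $H\succ0$ of order $n+1$ such that, for all real $z$,*

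$$(\mathbf z-\mathbf 1)^TH(\mathbf z-\mathbf 1)+\mathbf z^T(H\odot H^{-1})\mathbf z=2k(z^n-1)^2+\tfrac{n+1}2(1+z^{2n}), \tag{12}$$

*and the polynomial $g(z)=\mathbf f^TD(z)H^{-1}D(z)\mathbf f$ satisfies*

$$g(1)\le2/k,\qquad 0\le g(z)\le n^{-5}\max\{1,z^{2n}\}. \tag{13}$$

**Proof** *A reference matrix.* Consider the Hankel matrices $M=(m_{i+j})_{i,j=0}^n\succeq0$ with $m_0+m_{2n}=1$. They form a compact set, because $2m_{2i}\le m_{2i-2}+m_{2i+2}$, and some of them are positive definite. Let $M_*$ maximize the determinant on this set. The optimality condition says that $\langle M_*^{-1},M\rangle=(n+1)(m_0+m_{2n})$ for every Hankel matrix $M$. In particular,

$$\mathbf z^TM_*^{-1}\mathbf z=(n+1)(1+z^{2n}). \tag{14}$$

We claim that $Q(z)=(\mathbf z-\mathbf 1)^TM_*^{-1}(\mathbf z-\mathbf 1)$ is at most $Cn^5(z^n-1)^2$ on $\mathbb R$. For $|z-1|\ge1/n$ this follows from (14), since $n$ is odd and so $|z^n-1|\ge\frac12\max\{1,|z|^n\}$. For $|z-1|\le1/n$, the vector polynomial $M_*^{-1/2}\mathbf z$ has norm at most $C\sqrt n$. By Markov's inequality, its derivative has norm at most $Cn^{7/2}$ there. The claim follows because $|z^n-1|\ge n|z-1|/3$ on this interval.

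Choose $\gamma=1/(C_0n^5)$, with an absolute constant $C_0\ge1$, such that $\gamma Q\le(z^n-1)^2$. We assume $k\ge24\gamma^{-2}$.

*An approximate solution.* The polynomial

$$W(z)=\tfrac{n+1}2(1+z^{2n})-\mathbf z^T\mathbf z=\tfrac12\sum_{i=0}^n(1-z^{2i})(1-z^{2n-2i})$$

is nonnegative and vanishes at $1$. Hence

$$2(z^n-1)^2+W/k-f^2-\gamma Q=f_1^2+f_2^2$$

for real polynomials $f_1,f_2$ of degree at most $n$ that vanish at $1$. Set

$$H_0=\gamma M_*^{-1}+\mathbf f\mathbf f^T+\mathbf f_1\mathbf f_1^T+\mathbf f_2\mathbf f_2^T .$$

Then

$$(\mathbf z-\mathbf 1)^TH_0(\mathbf z-\mathbf 1)=2(z^n-1)^2+W/k. \tag{15}$$

By (14), the polynomial $6(1+z^{2n})-\mathbf z^TH_0\mathbf z$ is nonnegative, hence a sum of squares. Therefore

$$\langle H_0,M\rangle\le6(m_0+m_{2n})\quad\text{for every Hankel matrix }M\succeq0. \tag{16}$$

We have $H_0^{-1}\preceq\gamma^{-1}M_*$, and $M_*\odot M_*$ is a positive semidefinite Hankel matrix. Thus

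$$\langle H_0^{-1},H_0\odot H_0^{-1}\rangle=\langle H_0,H_0^{-1}\odot H_0^{-1}\rangle\le\gamma^{-2}\langle H_0,M_*\odot M_*\rangle\le6\gamma^{-2}.$$

It follows that $H_0\odot H_0^{-1}\preceq6\gamma^{-2}H_0$.

*An exact solution.* If $\frac k2H_0\preceq H\preceq kH_0$, then

$$I\preceq H\odot H^{-1}\preceq2H_0\odot H_0^{-1}\preceq\tfrac k2H_0 .$$

So $H\mapsto kH_0+I-H\odot H^{-1}$ maps this compact convex set into itself. Brouwer's theorem gives a matrix $H$ in the set with

$$H+(H\odot H^{-1}-I)=kH_0 .$$

Evaluate both quadratic forms at $\mathbf z-\mathbf 1$. Since $(H\odot H^{-1}-I)\mathbf 1=0$, identity (15) gives (12).

Finally, $\mathbf f\mathbf f^T\preceq H_0$ implies $g(1)\le\frac2k\mathbf f^TH_0^{-1}\mathbf f\le\frac2k$. The matrix $D(z)M_*D(z)$ is Hankel, so (16) gives

$$g(z)\le\frac2{k\gamma}\langle H_0,D(z)M_*D(z)\rangle\le\frac{12}{k\gamma}\max\{1,z^{2n}\}.$$

This proves (13). ∎

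**Lemma 13** *Fix $\phi\in\mathbb R$. For odd $n$ there are real polynomials $f$ with $|f(z)|\le|z^n-1|$ on $\mathbb R$, and numbers $\Lambda=\pi^{-1}\log n+O(1)$, such that*

$$\Lambda^2f\big((1+\tau/\Lambda)^{1/n}\big)^2\longrightarrow\tau^2\cos^2(\tau+\phi)\qquad(n\to\infty).$$

*The convergence is uniform on $0\le\tau\le1$, together with each derivative.*

**Proof** Let $\omega=\exp(2\pi i/n)$, and define

$$\Theta(z)=\chi\prod_{l=1}^{(n-1)/2}\frac{z-\omega^l}{z-\bar\omega^l},$$

where $\chi$ is chosen so that $\Theta(1)=\exp(i\phi)$. Then $|\Theta|=1$ on $\mathbb R$, and $(z^n-1)\Theta(z)$ is a polynomial. Let $f$ be its real part on $\mathbb R$.

Write $\Theta(\nu^{1/n})=\exp(i\varphi(\nu))$ with $\varphi(1)=\phi$. Then $f(\nu^{1/n})=(\nu-1)\cos\varphi(\nu)$, and

$$\Lambda:=\varphi'(1)=\frac1n\sum_{l=1}^{(n-1)/2}\cot\frac{\pi l}n=\frac{\log n}\pi+O(1).$$

For $z\ge1$ we have $|z-\omega^l|\ge4l/n$. Hence the $j$th derivative of $\arg\Theta(z)$ is $O(n\log n)$ for $j=1$, and $O(n^j)$ for each fixed $j\ge2$. Each derivative of $\nu^{1/n}$ is $O(1/n)$ on $[1,2]$. By the chain rule, $\varphi^{(j)}=O(\log n)$ on $[1,2]$ for each fixed $j\ge1$. Therefore $\varphi(1+\tau/\Lambda)\to\phi+\tau$ with each derivative. ∎

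### 5.2 The lower bound

**Theorem 14** *For every $p\ge1$ there is a constant $K_p$ such that, for all sufficiently large $r$, some SDO problem with matrices of order $r$ satisfies the IPC and has the following properties.*

1. *For every $\mu>0$, $\ \|x_{p+1}(\mu)\|_{x(\mu)}\ge K_p^{-1}r\log^{p-1}r$.*
2. *If $K_p\theta_p(r)\le\theta\le\frac14$, then every trial point $x^+$ of the algorithm of degree $p$ lies outside the cone.*

*Furthermore, for all large $r$, there is such a problem on which every trial point lies outside the cone whenever $\theta=\frac14$ and the degree is at most $\frac13\log_2r$.*

**Proof** *The problem.* Let $n$ be the largest odd integer not exceeding $r^{1/11}$, and let $k=\lfloor(r-n-3)/5\rfloor$. Take $f$ from Lemma 13 with $\phi=(p-1)\pi/4$. For large $r$, Lemma 12 provides $H$ and $g$.

Put $\nu=\sqrt\mu$ and $z=\nu^{1/n}$. Let $X(\nu)$ be the block diagonal matrix of order $r$ formed from

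$$\begin{pmatrix}1&\mathbf z^T\\ \mathbf z&\mathbf z\mathbf z^T+D(z)H^{-1}D(z)\end{pmatrix},\qquad\begin{pmatrix}1&\sqrt\nu\\ \sqrt\nu&(1+1/k)\nu\end{pmatrix},\qquad\sqrt\nu\,I_{2k},\qquad\nu I_{3k-1},$$

and at most four further diagonal entries equal to $1$. Then $X(\nu)\succ0$, and

$$X(\nu\nu')=\mathcal D(\nu')X(\nu)\mathcal D(\nu'), \tag{17}$$

where $\mathcal D(\nu')$ is a diagonal matrix of powers of $\nu'$.

By (12), the first block contributes $1+2k(\nu-1)^2+\frac{n+1}2(1+\nu^2)$ to $\operatorname{tr}(X(\nu)X(1)^{-1})$. The second block contributes $(k+1)(1+\nu)-2k\sqrt\nu$. When the other blocks are added, the terms in $\sqrt\nu$ and $\nu$ cancel. Thus

$$\operatorname{tr}(X(\nu)X(1)^{-1})=\alpha\nu^2+\beta$$

for some constants $\alpha,\beta$.

Set $S(\nu)=\nu^2X(\nu)^{-1}$. By (17), $\langle X(\nu),S(\nu')\rangle=\alpha\nu^2+\beta\nu'^2$. Hence every difference $X(\nu)-X(1)$ is orthogonal to every difference $S(\nu')-S(1)$. Choose $A$ of full row rank whose kernel is spanned by the former differences, and put $b=AX(1)$ and $c=S(1)$. This problem satisfies the IPC, and its central path is $x(\mu)=X(\sqrt\mu)$.

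*A test for leaving the cone.* For a vector $q\ne0$, let $\psi(\nu)=q^TX(\nu)q$. Let $\mathcal R$ be $\psi(1)$ minus the value at $1$ of the Taylor polynomial of $\psi$ of degree $p$ about $\nu_0=1/(1-\theta)$.

Suppose that $\mathcal R\ge2\psi(1)$. In any iteration, put $\hat q=\mathcal D(\sqrt{\mu^+})^{-1}q$. By (17),

$$\hat q^Tx(\mu^+)\hat q=\psi(1),\qquad \hat q^T\bar x\,\hat q=\psi(1)-\mathcal R .$$

Lemma 8 and $\sigma\le\eta$ give $x^+\preceq\bar x+\delta x(\mu^+)$. So $\hat q^Tx^+\hat q<0$, and $x^+$ lies outside the cone.

*Short steps.* Take $q=(0,\mathbf f)$ in the first block. Then $\psi=f(z)^2+g(z)$ and $\psi(1)\le2/k$.

The function $\exp(-t)g(\exp(t/n))$ is an exponential sum with $2n+1$ exponents in $[-1,1]$. By (13), it is bounded by $n^{-5}\exp|t|$ on $\mathbb R$. Lemma 4 shows that it is $O(n^{-5})$ for complex $|t|\le3/\Lambda$. By Cauchy's estimates and Lemma 13,

$$\Lambda^2\psi(1+\tau/\Lambda)\longrightarrow\tau^2\cos^2(\tau+\phi)$$

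on $[0,1]$, with each derivative.

With our choice of $\phi$, the derivative of order $p+1$ of this limit at $0$ equals $4$ if $p=1$, and $(-1)^{p+1}p(p+1)2^{p-2}$ if $p\ge2$. Hence there are $\tau_p,a_p>0$ such that, for large $r$,

$$(-1)^{p+1}\psi^{(p+1)}(\nu)\ge a_p(p+1)!\,\Lambda^{p-1}\qquad(1\le\nu\le1+\tau_p/\Lambda). \tag{18}$$

Note that $k$ has order $r$ and $\Lambda$ has order $\log r$. The first assertion follows from (17) and

$$\|x_{p+1}(1)\|_{x(1)}\ge\frac{|\psi^{(p+1)}(1)|}{(p+1)!\,\psi(1)}\ge\tfrac12a_pk\Lambda^{p-1}.$$

If $\theta\le\tau_p/(2\Lambda)$, then $\theta\le\nu_0-1\le\tau_p/\Lambda$. Lagrange's remainder formula and (18) give $\mathcal R\ge a_p\Lambda^{p-1}\theta^{p+1}$. For a suitable $K_p$, this is at least $4/k\ge2\psi(1)$ whenever $\theta\ge K_p\theta_p(r)$.

*Long steps.* Take $q=(-1,1)$ in the second block. Then $\psi(\nu)=1+(1+1/k)\nu-2\sqrt\nu$ and $\psi(1)=1/k$. The binomial series and the bound $|\binom{1/2}j|\ge1/(4j^2)$ give, for every $p\ge1$,

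$$\mathcal R=2\sqrt{\nu_0}\sum_{j>p}\Big|\binom{1/2}j\Big|\theta^j\ge\frac{\theta^{p+1}}{2(p+1)^2}.$$

For fixed $p$ and large $r$, this exceeds $2/k$ whenever $\theta>\tau_p/(2\Lambda)$. This completes the second assertion.

For large $r$, it also exceeds $2/k$ whenever $\theta=\frac14$ and $p\le\frac13\log_2r$. The second block does not depend on $p$, so the last assertion follows. ∎

## 6. CONCLUSION

For the Taylor predictor of fixed degree $p$ in $\sqrt\mu$, Theorems 11 and 14 identify $(r\log^{p-1}r)^{-1/(p+1)}$ as the order of the largest step that works in the long run on all strictly feasible problems of rank $r$. Thus the order $r^{-1/2}$ chosen in [9] is the right one for a tangent predictor, while one more solve with the same matrix raises it to $(r\log r)^{-1/3}$. A degree of order $\log r$ is necessary and sufficient for the step $1/4$.

The lower bounds concern this family of predictors and do not apply to arbitrary interior-point methods. We have not determined how $N_0$ grows with the cone. We also do not know whether the exponent $3/7$, obtained with a single corrector step, can be lowered to $1/3$.
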